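\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{con}{Condition}
\newtheorem*{alg}{Dictionary Algorithm}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Risk}{Risk}
\def\R{\mathbb{R}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cP{\mathcal{P}}
\def\cT{\mathcal{T}}
\def\ve{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{Hidden Sparsity and Minimax Rates in Additive Hazards Regression With Sub-Gaussian Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
High-dimensional additive hazards regression usually starts by assuming that the coefficients are sparse. We show that nonnegativity of the hazard already forces a form of sparsity. The covariates are time-independent and every linear combination of them is sub-Gaussian relative to its standard deviation; their dependence is otherwise arbitrary. For any fixed accuracy, there are $O(p)$ linear combinations of the $p$ covariates, determined by their law alone, such that every excess risk compatible with a bounded mean cumulative hazard is approximated using $O(1)$ of them. This structure can be learned without observing outcomes. Suppose that $n\le p$ subjects are followed, under conditionally independent censoring that leaves a positive chance of complete follow-up, and that covariates alone are recorded for $m$ others. With no sparsity assumption and an unknown covariate law, the minimax rate for the truncated squared error is
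\[
\min\Bigl\{1,\ \sqrt{(\log p)/n}+1/\log(e+m/p)\Bigr\}.
\]
Any fixed accuracy is attained in polynomial time with $n=O(\log p)$, provided that $m$ is a sufficiently large power of $p$. The rate fails for subexponential covariates. The proofs rest on a Gaussian integration by parts formula, with a bounded matrix coefficient, that holds for every isotropic sub-Gaussian vector.
\end{abstract}

\section{Introduction}

Genomic and registry studies often record far more covariates than there are subjects under follow-up. When risk differences are of interest, a standard model for the hazard of a failure time given a $p$-vector of covariates $Z$ is
\begin{equation}\label{eq:model}
\lambda(t\mid Z)=\lambda_0(t)+\beta_0^TZ,
\end{equation}
with $\lambda_0$ unspecified (Lin and Ying 1994). Penalized estimators for this model were introduced by Leng and Ma (2007) and Martinussen and Scheike (2009). Lin and Lv (2013) asked how large a dimension such methods can accommodate, and under what conditions. They proved oracle properties for concave penalties when $\beta_0$ has $s$ nonzero components. For bounded covariates and a well-conditioned design, $n\gg s^2\log p$ gives consistent selection under conditions on the correlations and the smallest signal. Ga\"iffas and Guilloux (2012) obtained oracle inequalities for a weighted Lasso, and Hou, Bradic, and Xu (2019) studied treatment effects under high-dimensional confounding. As in linear regression, the guarantees for estimating the whole vector are informative when it is sparse, or has a small $L_1$-norm, in coordinates supplied by the analyst.

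Model \eqref{eq:model} has a feature that linear regression lacks: its right-hand side cannot be negative. This is visible in the simulations of Lin and Lv (2013), where normal covariates have to be conditioned on $\beta_0^TZ>-1$. The law of the covariates then carries information about $\beta_0$. For independent random signs the effect is equally simple, since nonnegativity means $\|\beta_0\|_1\le\lambda_0(t)$. Lu, Goeman, and Putter (2020) used the geometry of this constraint on a cube to compute maximum likelihood estimators, and Slawski and Hein (2013) showed that sign constraints on coefficients can regularize least squares. For dependent covariates, however, the constraint has no explicit form, and $\beta_0$ can be dense. How large can the parameter space then be, and how many subjects must be followed to estimate an arbitrary point of it?

We answer both questions for time-independent covariates that are sub-Gaussian relative to their covariance matrix, when the mean cumulative hazard is bounded. First, at each fixed accuracy the entire parameter space is sparse in a dictionary of $O(p)$ vectors that depends only on the law of $Z$. Second, we find the minimax rate when this law is unknown and $m$ additional covariate vectors are available. Under a standard censoring condition, as $p\to\infty$ with $n\le p$, uniformly consistent estimation is possible if and only if
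\[
n/\log p\to\infty\qquad\text{and}\qquad m/p\to\infty.
\]
Thus the dimension can grow almost exponentially in the number of subjects followed, with no assumption on sparsity, signal strength, or the conditioning of the covariance matrix. The cost that is linear in $p$ can be paid with subjects whose outcomes are never observed. Third, for fixed accuracy and polynomially large $m$, a suitable dictionary can be computed in polynomial time, and the $L_1$ method succeeds on the derived covariates.

The closest geometric results concern log-concave laws. Bizeul and Klartag (2025) bounded the expected gauge of an isotropic log-concave vector from below by that of a Gaussian vector, up to logarithmic factors. Brazitikos (2026) showed that these factors disappear for normalized sums of order $\log p$ independent copies, and his Theorem 7.1 gives sharp covering bounds for polars of centroid bodies. Our covering bound is a counterpart for sub-Gaussian laws and also uses sums of order $\log p$ copies. Those works rely on log-concavity and Poincar\'e inequalities, which are unavailable for general discrete covariates or mixtures of populations. For a general sub-Gaussian vector, the comparison theorem of Talagrand and its strengthening by van Handel (2025) give Gaussian upper bounds, whereas our problem requires lower bounds. We obtain them from a new coupling, which also yields the dictionary of linear size and the algorithm.

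Section \ref{sec:method} gives the conditions and the estimator. Section \ref{sec:theory} states the structural and minimax results, and Section \ref{sec:comp} treats computation. Section \ref{sec:disc} discusses limitations. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Model and Conditions}

Scale time so that follow-up ends at $1$. Let $T$ and $C$ be the failure and censoring times, $X=T\wedge C\wedge1$, and $\Delta=I(T\le C\wedge1)$. The \emph{cohort} consists of $n\ge1$ independent copies $(X_i,\Delta_i,Z_i)$ of $(X,\Delta,Z)$. The \emph{reference sample} consists of $m\ge0$ further copies $Z_1',\dots,Z_m'$ of $Z$, independent of each other and of the cohort. Throughout, $p\ge2$, $\mu=EZ$, $\Sigma=\operatorname{cov}(Z)$, and $\|u\|_\Sigma=(u^T\Sigma u)^{1/2}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

\begin{con}\label{con:z}
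The matrix $\Sigma$ is nonsingular and, for a constant $\kappa\ge1$,
\[
E\exp\{u^T(Z-\mu)\}\le\exp(\kappa^2\|u\|_\Sigma^2/2)\qquad\text{for all }u\in\R^p.
\]
\end{con}

\begin{con}\label{con:t}
(i) $T$ and $C$ are independent given $Z$, and $P(C\ge1\mid Z)\ge\pi_0$ for a constant $\pi_0\in(0,1]$. (ii) Model \eqref{eq:model} holds on $[0,1]$, and $E\int_0^1\lambda(t\mid Z)\,dt\le H$ for a constant $H>0$.
\end{con}

Condition \ref{con:z} is invariant under invertible affine maps. It covers independent standardized sub-Gaussian coordinates and the truncated normal design mentioned above. Up to a change in $\kappa$, it is preserved by mixing any number of laws with a common mean and comparable covariance matrices. It concerns all linear combinations, unlike the coordinatewise tail condition of Lin and Lv (2013). Condition \ref{con:t} allows individual hazards to be unbounded or arbitrarily close to zero.

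For $\eta\ge0$, define the \emph{admissible set}
\[
\cB_\eta=\bigl\{\beta\in\R^p\colon P\{\beta^T(Z-\mu)<-1\}\le\eta\bigr\}.
\]
The cumulative hazard at time $1$ is nonnegative and differs from its mean by $\beta_0^T(Z-\mu)$. Hence
\begin{equation}\label{eq:adm}
\beta_0\in H\cB_0.
\end{equation}
Conversely, every $\beta_0\in H\cB_0$ gives a valid model with $\lambda_0=H-\beta_0^T\mu$. So $H\cB_0$ is exactly the parameter space. Positive values of $\eta$ are needed because a finite sample cannot exclude rare violations of nonnegativity.

The quantity $\|\widehat\beta-\beta_0\|_\Sigma^2$ is the mean squared error in predicting the excess risk of a new subject over the average subject. We assess estimators by
\[
\Risk(\widehat\beta)=E\bigl(\|\widehat\beta-\beta_0\|_\Sigma^2\wedge1\bigr).
\]

\subsection{Estimation With a Reference Sample}\label{sec:sieve}

Let $N_i(t)=I(X_i\le t,\Delta_i=1)$, $Y_i(t)=I(X_i\ge t)$, and $\overline Z(t)=\sum_iY_i(t)Z_i/\sum_iY_i(t)$, with $0/0=0$. As in Lin and Lv (2013), we use the loss $L(\beta)=\frac12\beta^TV\beta-b^T\beta$, where
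\[
b=\frac1n\sum_{i=1}^n\int_0^1\{Z_i-\overline Z(t)\}\,dN_i(t),\qquad
V=\frac1n\sum_{i=1}^n\int_0^1Y_i(t)\{Z_i-\overline Z(t)\}^{\otimes2}\,dt.
\]
Let $\widehat\mu$ and $\widehat\Sigma$ be the mean and covariance matrix of the empirical distribution of the reference sample, and put
\[
\cP=\{\beta\colon\beta^T(Z_i'-\widehat\mu)\ge-2H,\ i=1,\dots,m\}.
\]
This polytope is compact if $\widehat\Sigma$ is nonsingular. Given $\ve\in(0,1]$, select $\lceil p^{1/\ve^2}\rceil$ points of $\cP$ \emph{greedily}: start anywhere, and repeatedly add a point farthest in $\|\cdot\|_{\widehat\Sigma}$ from those already chosen. The \emph{sieve estimator} minimizes $L$ over the selected points. It is set to zero if $m=0$ or $\widehat\Sigma$ is singular.

Using unlabeled data to cover the hypotheses compatible with them is a known principle (Balcan and Blum 2010). The difficulty here is to show that so few points cover a $p$-dimensional polytope.

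\section{Theoretical Properties}\label{sec:theory}

\subsection{Hidden Sparsity}

Our basic tool is the following identity. It resembles the definition of a Stein kernel (e.g., Ledoux, Nourdin, and Peccati 2015), except that the test function is evaluated at an auxiliary Gaussian vector. This allows $Z$ to be discrete.

\begin{lem}[Gaussian coupling]\label{lem:couple}
Suppose that Condition \ref{con:z} holds, $\mu=0$, and $I/2\preceq\Sigma\preceq2I$. There exist a constant $c_0\in(0,1]$, depending only on $\kappa$, and a joint distribution of $Z$, a vector $G\sim N(0,I_p)$, and a random $p\times p$ matrix $\Gamma$, such that $\|\Gamma\|\le5\kappa$, $E\Gamma=c_0I$, and
\begin{equation}\label{eq:ibp}
E\{Zf(G)\}=E\{\Gamma\nabla f(G)\}
\end{equation}
for all continuously differentiable $f\colon\R^p\to\R$ for which $f$ and $\nabla f$ grow at most exponentially.
\end{lem}

Reweighting the joint distribution so that $G$ has mean $y$ moves the mean of $Z$ to approximately $c_0y$, unless it also changes the mean of $\Gamma$ appreciably. For $\beta\in\cB_0$, no reweighting can push the mean of $\beta^TZ$ below $-1$. Directions correlated with admissible vectors must therefore influence $\Gamma$. We show that a bounded $p\times p$ matrix can be influenced by only $O(p)$ nearly orthogonal directions, which leads to the main structural result.

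\begin{thm}[Hidden sparsity]\label{thm:sparse}
Under Condition \ref{con:z}, there is a constant $K$, depending only on $\kappa$, such that the following statements hold for all $\ve\in(0,1]$ and $0\le\eta\le\exp(-K/\ve^2)$.
\begin{enumerate}[(a)]
\item (Dictionary) There is a set $\cD$ of at most $p\exp(K/\ve^2)$ vectors of unit $\Sigma$-norm such that every $\beta\in\cB_\eta$ satisfies
\[
\Bigl\|\beta-\sum_{d\in\cD}\theta_d\,d\Bigr\|_\Sigma\le\ve
\]
for some coefficients with $\sum_d|\theta_d|\le K\ve^{-4}$, at most $K\ve^{-10}$ of which are nonzero.
\item (Entropy) The set $\cB_\eta$ can be covered by at most $p^{K/\ve^2}$ balls of radius $\ve$ in $\|\cdot\|_\Sigma$.
\end{enumerate}
\end{thm}

By \eqref{eq:adm}, one set of derived covariates $d^TZ$, $d\in\cD$, serves for every outcome that follows an additive hazards model in the population. Its size has the best possible order in $p$. Indeed, for independent signs all coordinate vectors are admissible, and a subspace within $\ve$ of each of them has dimension at least $(1-\ve^2)p$. The theorem does not assert that the other directions have nearly normal projections. That would be false under Condition \ref{con:z}, as a scale mixture of two spherical normal laws shows.

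\subsection{Minimax Rate}

Define
\[
r_{n,m,p}=\min\Bigl\{1,\ \sqrt{\frac{\log p}{n}}+\frac1{\log(e+m/p)}\Bigr\}.
\]
In the next theorem, $K$ and $c$ are positive constants depending only on $(\kappa,H,\pi_0)$, and $p_0$ is a numerical constant.

\begin{thm}[Minimax rate]\label{thm:minimax}\mbox{}
\begin{enumerate}[(a)]
\item Under Conditions \ref{con:z} and \ref{con:t}, the sieve estimator with $\ve^2=r_{n,m,p}$ satisfies $\Risk(\widehat\beta)\le Kr_{n,m,p}$.
\item If $\kappa>1$ and $p\ge n\vee p_0$, then every estimator has $\Risk(\widehat\beta)\ge cr_{n,m,p}$ under some distribution satisfying Conditions \ref{con:z} and \ref{con:t}.
\item If the law of $Z$ is known, (a) and (b) hold with the term $1/\log(e+m/p)$ deleted. In this case the sieve uses $H\cB_0$ and $\Sigma$ in place of $\cP$ and $\widehat\Sigma$.
\item Let $p=k^2\ge n\vee p_0$, and let $Z$ consist of the products $x_iy_j$ of independent fair signs $x_1,\dots,x_k,y_1,\dots,y_k$. Even when this law is known, every estimator has $\Risk(\widehat\beta)\ge cn^{-1/3}$ under some distribution satisfying Condition \ref{con:t}.
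\end{enumerate}
\end{thm}

The first term of the rate is familiar from linear regression over an $L_1$-ball (Raskutti, Wainwright, and Yu 2011). Part (c) says that, for $p\ge n$, no known sub-Gaussian design is harder than independent signs, up to constants. The second term is the cost of learning the constraint. Its lower bound comes from truncated normal designs: an effect of small size $\ve$ removes only a fraction $\exp(-c/\ve^2)$ of the population. Taking $m=0$ shows that, in the absence of sparsity, some information about the covariate law is indispensable.

The design in part (d) has bounded coordinates, identity covariance matrix, and uniformly subexponential linear combinations of unit variance. Since $n^{-1/3}\gg\sqrt{(\log p)/n}$ when $p$ is polynomial in $n$, the sub-Gaussian tails in Condition \ref{con:z} cannot be replaced by exponential tails.

\section{Implementation}\label{sec:comp}

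The sieve estimator requires maximizing a convex function over a polytope, and the proof of Theorem \ref{thm:sparse} does not compute the dictionary. We now give a polynomial-time procedure for fixed $\ve$ and known $\kappa$ and $H$. We count operations on real numbers, and treat normal sampling, singular value decomposition, and linear and convex quadratic programming as exact polynomial-time subroutines.

\subsection{Dictionary Algorithm}

The algorithm searches directly for reweightings of the reference sample that behave as Lemma \ref{lem:couple} predicts. Let $\varphi_j$ be the orthonormal Hermite polynomials, let $g\sim N(0,1)$, and set
\[
h=\frac1{\ell+1}\Bigl\{\sum_{j=0}^\ell(-1)^j\varphi_j\Bigr\}^2,\qquad
\tau=-c_0Eh'(g),\qquad\sigma=10\kappa\{Eh'(g)^2\}^{1/2}.
\]
Then $Eh(g)=1$, and the Hermite recurrence gives
\[
Eh'(g)=E\{gh(g)\}=-\frac2{\ell+1}\sum_{j=1}^\ell\sqrt j\le-\frac23\sqrt\ell.
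\]
Take the least $\ell\ge1$ for which $\tau\ge96\kappa^2/\ve$.

Let $\alpha=(\alpha_1,\dots,\alpha_j)$ range over the words in $\{1,\dots,p\}$ of length $1\le j\le2\ell-1$, and write $x^\alpha=x_{\alpha_1}\cdots x_{\alpha_j}$. For a scalar or vector polynomial $q(x)$ of degree at most $2\ell$, let $|q|_*$ be the least sum of absolute coefficients of $q(x)-(\|x\|^2-1)q_1(x)$, over polynomials $q_1$ of degree at most $2\ell-2$. This seminorm is computed by a linear program. It bounds $\|q(x)\|$ on the unit sphere, and is zero if $q$ vanishes there.

\begin{alg}\mbox{}
\begin{enumerate}
\item Standardize the second half of the reference sample by the mean and covariance matrix of the first half. Call the results $z_1,\dots,z_{m_1}$.
\item By semidefinite programming, find sum-of-squares polynomials $w_i(x)$ of degree at most $2\ell$ and $p\times p$ matrices $A_\alpha$ such that, with $A(x)=\sum_\alpha x^\alpha A_\alpha$,
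\begin{gather}
\Bigl|\frac1{m_1}\sum_iw_i(x)-1\Bigr|_*\le1,\qquad
\Bigl|\frac1{m_1}\sum_iw_i(x)z_i+\tau x-A(x)x\Bigr|_*\le1,\label{eq:sdp1}\\
\sum_\alpha A_\alpha A_\alpha^T\preceq\sigma^2I,\qquad\sum_\alpha A_\alpha^TA_\alpha\preceq\sigma^2I.\label{eq:sdp2}
\end{gather}
\item Draw independent $g_\alpha\sim N(0,1)$, and find unit vectors $u,v$ maximizing $u^T(\sum_\alpha g_\alpha A_\alpha)v$. For each length $j$, arrange the numbers $u^TA_\alpha v$ in a $p\times p^{j-1}$ matrix $S_j$, with rows indexed by $\alpha_1$. Add an orthonormal eigenbasis of $S_jS_j^T$ to $\widehat\cD$.
\item Repeat Step 3 independently a prescribed number of times, and express $\widehat\cD$ in the original coordinates.
\end{enumerate}
\end{alg}

If Step 1 fails, or Step 2 finds no solution within its time limit, the output is $\{0\}$. Step 3 adapts the Gaussian rounding used for tensor decomposition by Ma, Shi, and Steurer (2016). Diakonikolas et al.\ (2024) gave sum-of-squares certificates of upper bounds on the moments of sub-Gaussian laws. Step 2 certifies a property of the opposite kind, that the law extends far in every direction $-x$ for which $A(x)$ is small.

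\subsection{Performance Guarantees}

\begin{thm}[Polynomial time]\label{thm:alg}
Assume Conditions \ref{con:z} and \ref{con:t}, and fix $\ve\in(0,1]$. There are constants $K_\ve$ and $R_\ve$, depending only on $(\ve,\kappa,H,\pi_0)$, with the following properties. Suppose that $m\ge p^{K_\ve}$, and run the algorithm on $\lceil p^{K_\ve}\rceil$ reference vectors with $\lceil p^{K_\ve}\rceil$ repetitions. Its running time is polynomial in $p$, with an exponent depending on $K_\ve$.
\begin{enumerate}[(a)]
\item With probability at least $1-\ve^2$, all vectors in $\widehat\cD$ have $\Sigma$-norm at most $2$, and every $\beta\in\cB_0$ is within $\Sigma$-distance $2\ve$ of $R_\ve\conv(\pm\widehat\cD)$.
\item The $L_1$-constrained estimator, which minimizes $L$ over $HR_\ve\conv(\pm\widehat\cD)$, has risk at most $K\ve^2+K_\ve'(\log p)/n$.
\item An estimator computable in time polynomial in $n$ and $p$ has risk at most $K\ve^2$ whenever $n\ge\ve^{-4}\log p$.
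\end{enumerate}
Here $K$ depends only on $(\kappa,H,\pi_0)$, while $K_\ve'$ may also depend on $\ve$.
\end{thm}

The estimator in (b) is the Lasso for model \eqref{eq:model}, in constrained form, applied to the derived covariates. By Theorem \ref{thm:minimax}(c), the cohort size in (c) has the optimal order in both $p$ and $\ve$ when $p$ is large relative to $1/\ve$.

\section{Discussion}\label{sec:disc}

Lin and Lv (2013) found that the conditions for sparse additive hazards regression parallel those for linear regression. Without sparsity the two problems separate. In linear regression, knowing the covariate law does not remove the need for order $p$ responses. In the additive hazards model with sub-Gaussian covariates, order $\log p$ responses suffice. Theorem \ref{thm:sparse} involves only the covariates, so it also applies to the linear probability model, to Poisson regression with identity link, and to a model with time-varying coefficients at each fixed time, whenever the mean of the linear predictor is bounded.

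The results concern estimation of the excess risk and do not give selection of the original variables. They require time-independent covariates, a known upper bound $H$, and a reference sample from the same population. The algorithm establishes tractability, but its exponent grows rapidly with $1/\ve$ and we make no claim of practical efficiency. We do not know whether polynomial time is possible with the $O(p)$ reference vectors that suffice statistically.

\appendix
\numberwithin{equation}{section}
\numberwithin{lem}{section}
\section{Proofs}

Constants $K,c>0$ may change from line to line. They depend only on $\kappa$ until Section \ref{sec:pf_aux}, and thereafter also on $H$ and $\pi_0$. Translating $Z$ leaves $L$ unchanged, and an invertible linear map of $Z$ is absorbed by $\beta$. Unless stated otherwise, we therefore take $\mu=0$ and $\Sigma=I$.

\subsection{Preliminaries}

We use the following standard results. For (F1)--(F4) see Vershynin (2018), for (F5) see Theorems 1.3 and 1.5 of Tropp (2012), and for (F6) see Chapter 2 of Tsybakov (2009).
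\begin{enumerate}[(F1)]
\item If $Ee^{sU_j}\le e^{s^2v^2/2}$ for all real $s$ and $j\le J$, then $E\max_jU_j\le v\sqrt{2\log J}$ and $E\max_jU_j^2\le Kv^2\log(2J)$.
\item (Sudakov) If the points of a finite set $\cT$ are at least $r$ apart, then $E\max_{t\in\cT}t^TG\ge cr\sqrt{\log|\cT|}$.
\item (Maurey) A convex combination of vectors of norm at most $A$ is within $A/\sqrt s$ of an average of $s$ of them, with repetitions allowed.
\item (Sauer--Shelah) With $\sgn0=1$, the vectors in a subspace of $\R^J$ of dimension at most $d\le J$ have at most $(eJ/d)^d$ sign patterns.
\item For independent centered symmetric $p\times p$ matrices with $\|U_i\|\le v$, the largest eigenvalue of $\sum_{i=1}^kU_i$ exceeds $t$ with probability at most $p\exp\{-t^2/(8kv^2)\}$. A centered jointly Gaussian $p\times p$ matrix $U$ with $EUU^T\preceq v^2I$ and $EU^TU\preceq v^2I$ satisfies $P(\|U\|\ge t)\le2p\exp\{-t^2/(2v^2)\}$.
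\item (Fano) Let $P_1,\dots,P_J$, $J\ge4$, have parameters $\beta_j$ at least $\delta$ apart, and Kullback--Leibler divergences at most $(\log J)/4$ from a common law. Then $\max_jP_j(\|\widehat\beta-\beta_j\|\ge\delta/2)\ge1/4$ for every estimator.
\end{enumerate}
We also use a consequence of the separation theorem. For a nonempty finite set $\cD$,
\begin{equation}\label{eq:sep}
\beta^Tx\le\ve+A\max_{d\in\cD}|d^Tx|\ \text{ for all unit }x
\quad\Longrightarrow\quad\operatorname{dist}\{\beta,A\conv(\pm\cD)\}\le\ve.
\end{equation}
Put $a=1/(4\kappa^2)$ and $R=4/a=16\kappa^2$.

\begin{lem}[Radius of the admissible set]\label{lem:rad}
For every unit vector $u$, $E(u^TZ)^4\le16\kappa^4$ and $E|u^TZ|\ge a$. If $\eta<R^{-2}$, then $\|\beta\|\le R$ for all $\beta\in\cB_\eta$.
\end{lem}

\begin{proof}
Let $U=u^TZ$. Integrating $P(|U|>x)\le2\exp\{-x^2/(2\kappa^2)\}$ gives the first bound. The second follows from $1\le(E|U|)^{2/3}(EU^4)^{1/3}$. Since $U$ is centered, $a/2\le EU_-\le a/4+P(U<-a/4)^{1/2}$. Hence $P(U<-1/R)\ge R^{-2}$, which proves the last assertion.
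\end{proof}

\subsection{Proof of Lemma \ref{lem:couple}}

In Steps 1--3 we assume $\Sigma=I$.

\emph{Step 1: A martingale whose increments are orthogonal vectors.} Fix an orthonormal basis $e_1,\dots,e_p$, and write $Z^{(j)}=e_j^TZ$. Choose an integer $D\ge8/a$, depending only on $\kappa$, with $\kappa\{6\log(2D)/D\}^{1/2}\le a/2$. For $r=0,\dots,\lfloor p/D\rfloor$, we construct mutually independent fair signs $\xi_r$, jointly distributed with $Z$, and distinct nonrandom indices $j(r)$, with $j(0)=1$ and $j(r)\le Dr$ for $r\ge1$. The vectors $v_r=E(\xi_rZ\mid\xi_0,\dots,\xi_{r-1})$ will satisfy
\begin{equation}\label{eq:mart}
v_r^Tv_{r'}=0\quad(r\ne r'),\qquad\|v_r\|\le\sqrt5\kappa,\qquad Ee_{j(r)}^Tv_r\ge a/8.
\end{equation}

Suppose that the first $r$ signs have been constructed, and condition on their values. The conditional law $\nu$ of $Z$ has density at most $2^r$ with respect to the law of $Z$. Let $\Pi$ be any orthogonal projection of rank $r$. Averaging Condition \ref{con:z} over a Gaussian $u$ in its range gives $E\exp\{\|\Pi Z\|^2/(4\kappa^2)\}\le2^{r/2}$. By Jensen's inequality,
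\[
E_\nu\|\Pi Z\|^2\le4\kappa^2\log(2^{3r/2})\le5\kappa^2r.
\]
If $F$ is the span of $r$ leading eigenvectors of $E_\nu ZZ^T$, it follows that
\begin{equation}\label{eq:condvar}
E_\nu(u^TZ)^2\le5\kappa^2\|u\|^2\qquad\text{for all }u\perp F.
\end{equation}
This also holds for $r=0$, with $F=\{0\}$.

Let $F'=F+\operatorname{span}(v_0,\dots,v_{r-1})$, so that $\dim F'\le2r$. Let $\mathcal H$ be the space of functions $z\mapsto u_0+u^Tz$ with $u_0\in\R$ and $u\in F'$. Put
\[
d_j=\min_{\phi\in\mathcal H}E_\nu|Z^{(j)}-\phi(Z)|,
\]
and let $\phi_j$ be a minimizer. These objects depend on the first $r$ signs. We claim that $Ed_j\ge a/8$ for a permissible unused index $j$. For $r=0$ we have $d_1\ge a/2$, because $|u_0|\le E|Z^{(1)}-u_0|$.

For $r\ge1$, let $J=Dr$ and $S_j=\sgn\phi_j(Z)$, $j\le J$. For each value of the past signs, the vector $(\phi_j(z))_{j\le J}$ ranges over a subset of a subspace of dimension at most $2r+1\le3r$. By (F4), the vector $(S_j)_{j\le J}$ takes at most $2^r(eD/3)^{3r}\le(2D)^{3r}$ values altogether. Thus (F1) yields
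\[
E\sum_{j\le J}S_jZ^{(j)}\le\kappa\{6Jr\log(2D)\}^{1/2}\le aJ/2.
\]
Since $|Z^{(j)}|-S_jZ^{(j)}\le2|Z^{(j)}-\phi_j(Z)|$, we obtain $\sum_{j\le J}Ed_j\ge aJ/4$. Each $Ed_j$ is at most $1$, so the $r$ used indices contribute at most $r\le aJ/8$. This proves the claim and determines $j(r)$.

By the duality between $L_1(\nu)$ and $L_\infty(\nu)$, there is a measurable function $\chi$ with $|\chi|\le1$ such that
\[
E_\nu\chi(Z)\phi(Z)=0\quad(\phi\in\mathcal H),\qquad E_\nu\chi(Z)Z^{(j(r))}=d_{j(r)}.
\]
Given $Z$ and the past signs, draw $\xi_r\in\{-1,1\}$ with mean $\chi(Z)$. As $\mathcal H$ contains the constants, $\xi_r$ is fair given the past. Moreover, $v_r=E_\nu\chi(Z)Z$ is orthogonal to $F'$, and \eqref{eq:condvar} gives $\|v_r\|^2=E_\nu\chi(Z)v_r^TZ\le\sqrt5\kappa\|v_r\|$. This establishes \eqref{eq:mart}.

\emph{Step 2: Integration by parts.} Take standard normal variables $g_1,\dots,g_p$, independent of each other and of everything above. In the basis $(e_j)$, set $G_{j(r)}=\xi_r|g_{j(r)}|$, and $G_j=g_j$ for all other indices. Then $G\sim N(0,I)$, and summing martingale differences gives $E(Z\mid G)=\sum_r\xi_rv_r$.

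Let $\psi(x)=e^{x^2/2}\int_{|x|}^\infty e^{-y^2/2}\,dy$. Then $0\le\psi\le\sqrt{\pi/2}$, and integration by parts shows that $E\{\sgn(g)f(g)\}=E\{\psi(g)f'(g)\}$ for $g\sim N(0,1)$. In particular, $E\psi(g)=\sqrt{2/\pi}$. Since $v_r$ is a function of coordinates of $G$ other than $G_{j(r)}$, identity \eqref{eq:ibp} holds with
\[
\Gamma=\sum_r\psi(G_{j(r)})\,v_re_{j(r)}^T.
\]
The vectors $\Gamma e_j$ are mutually orthogonal, so $\|\Gamma\|\le\sqrt{5\pi/2}\,\kappa\le3\kappa$. Furthermore, $e_j^T(E\Gamma)e_j\ge a/11$ if $j$ is one of the $j(r)$, and it is zero otherwise.

\emph{Step 3: Averaging over bases.} Let $W\succeq0$ have trace $1$ and eigenvalues $w_1\ge\dots\ge w_p$. Apply Steps 1 and 2 to its ordered eigenbasis. As $j(0)=1$ and $j(r)\le Dr$, we have $1\le D\sum_rw_{j(r)}$. Hence $\tr(WE\Gamma)>c_1$, where $c_1=a/(12D)$.

The set of such $W$ is compact, so finitely many of these couplings suffice to give this strict inequality for all $W$. By the minimax theorem, some convex combination $Q$ of their matrices $E\Gamma$ satisfies $\tr(WQ)\ge c_1$ for every $W$. The corresponding mixture of couplings has the same marginal laws of $Z$ and $G$, satisfies \eqref{eq:ibp} and $\|\Gamma\|\le3\kappa$, and has $E\Gamma=Q$. Since $u^TQu\ge c_1\|u\|^2$ for all $u$, we have $\|Q^{-1}\|\le1/c_1$.

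\emph{Step 4: Normalization.} For $I/2\preceq\Sigma\preceq2I$, apply Steps 1--3 to $\Sigma^{-1/2}Z$. Put $c_0=c_1/\sqrt2$ and $S=c_0Q^{-1}\Sigma^{-1/2}$, so that $\|S\|\le1$. With an independent $G''\sim N(0,I)$, define
\[
G'=S^TG+(I-S^TS)^{1/2}G'',\qquad\Gamma'=\Sigma^{1/2}\Gamma S.
\]
Then $G'\sim N(0,I)$, $\|\Gamma'\|\le5\kappa$, and $E\Gamma'=c_0I$. Conditioning on $G''$ and using the chain rule gives \eqref{eq:ibp} for $(Z,G',\Gamma')$. \qed

\subsection{Proof of Theorem \ref{thm:sparse}}

The sets $\cB_\eta$ increase with $\eta$, so we may take $\eta=\exp(-K/\ve^2)$ with $K$ large. By Lemma \ref{lem:rad}, $\|\beta\|\le R$ on $\cB_\eta$. Let $(Z,G,\Gamma)$ be as in Lemma \ref{lem:couple}.

\emph{Part (a).} Put $t=4/(c_0\ve)$. For a unit vector $x$, define
\[
w_x=\exp(-tx^TG-t^2/2),\qquad\Psi(x)=E\{(w_x-1)\Gamma\}.
\]
By \eqref{eq:ibp}, $E(Zw_x)=-tc_0x-t\Psi(x)x$. For $\beta\in\cB_\eta$, H\"older's inequality gives
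\[
E(\beta^TZw_x)\ge-1-E\{|\beta^TZ|I(\beta^TZ<-1)w_x\}\ge-1-2\kappa R\eta^{1/4}e^{t^2/2}\ge-2,
\]
if $K$ is large enough. Consequently,
\begin{equation}\label{eq:infl}
\beta^Tx\le\ve/2+(R/c_0)\|\Psi(x)\|.
\end{equation}
Call $x$ \emph{influential} if $\|\Psi(x)\|\ge\gamma$, where $\gamma=c_0\ve/(2R)$, and put $\vartheta=\gamma^2/(100\kappa^2t^2)$.

Let $x_1,\dots,x_J$ be influential, with $|x_i^Tx_j|<\vartheta$ for $i\ne j$. We bound $J$. The numbers
\[
k_{ij}=E(w_{x_i}-1)(w_{x_j}-1)=\exp(t^2x_i^Tx_j)-1
\]
satisfy $0\le k_{ii}\le e^{t^2}$ and $|k_{ij}|\le2t^2\vartheta=\gamma^2/(50\kappa^2)$ for $i\ne j$. Choose unit vectors $u_i,v_i$ with $u_i^T\Psi(x_i)v_i\ge\gamma$. Set
\[
Q_1=\sum_iu_iu_i^T,\quad Q_2=\sum_iv_iv_i^T,\quad\tilde u_i=Q_1^{-1/4}u_i,\quad\tilde v_i=Q_2^{-1/4}v_i,
\]
with negative powers taken on the ranges. This normalization is borrowed from the square-root measurement of quantum information theory (Hausladen and Wootters 1994). In the Frobenius inner product,
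\begin{equation}\label{eq:frob}
J\gamma\le E\Bigl\langle Q_1^{1/4}\Gamma Q_2^{1/4},\ \sum_i(w_{x_i}-1)\tilde u_i\tilde v_i^T\Bigr\rangle.
\end{equation}
As $\tr Q_1=\tr Q_2=J$,
\[
\|Q_1^{1/4}\Gamma Q_2^{1/4}\|_F^2=\tr(Q_1^{1/2}\Gamma Q_2^{1/2}\Gamma^T)\le\|\Gamma\|^2\|Q_1^{1/2}\|_F\|Q_2^{1/2}\|_F\le25\kappa^2J.
\]
The second factor in \eqref{eq:frob} has expected squared norm $\sum_{i,j}k_{ij}(\tilde u_i^T\tilde u_j)(\tilde v_i^T\tilde v_j)$. Now
\[
\sum_{i,j}(\tilde u_i^T\tilde u_j)^2=\tr Q_1=J,\qquad\sum_i\|\tilde u_i\|^4\le\sum_iu_i^TQ_1^{-1}u_i\le p,
\]
and the same bounds hold for the $\tilde v_i$. Apply the Cauchy--Schwarz inequality to \eqref{eq:frob}, and then separately to the diagonal and off-diagonal terms. This gives
\[
J^2\gamma^2\le25\kappa^2J\Bigl(e^{t^2}p+\frac{\gamma^2J}{50\kappa^2}\Bigr),
\qquad\text{so}\qquad J\le\frac{50\kappa^2e^{t^2}}{\gamma^2}\,p.
\]

Let $\cD$ be a maximal such family, or a single unit vector if no direction is influential. Every influential $x$ has $\max_{d\in\cD}|d^Tx|\ge\vartheta$, and every other unit $x$ has $\beta^Tx\le\ve$ by \eqref{eq:infl}. Thus \eqref{eq:sep} applies with $A=R/\vartheta\le K\ve^{-4}$. By (F3), a further error of $\ve$ reduces the number of terms to $\lceil A^2/\ve^2\rceil$. Replacing $\ve$ by $\ve/2$ proves part (a).

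\emph{Part (b).} We first bound local packings. Let $\ve\le r\le R$, and let $\mathcal S\subset\cB_\eta$ be a set of at least two points, with pairwise distances in $[r,4r]$. Fix $\beta_*\in\mathcal S$, and put
\[
\cT=\beta_*-\mathcal S,\qquad h=\log|\mathcal S|,\qquad w=E\max_{t\in\cT}t^TG,\qquad q=\log(1/\eta).
\]
By (F2), $w\ge cr\sqrt h$. Take $k=\lceil K_1\log p\rceil$ independent copies $(Z_i,G_i,\Gamma_i)$ of the coupling, and write $S=\sum_iZ_i$, $\overline G=k^{-1/2}\sum_iG_i$, and $\overline\Gamma=k^{-1}\sum_i\Gamma_i$.

To bound $E\max_{t\in\cT}t^TS$ from below, let $\Phi(x)=s^{-1}\log\sum_{t\in\cT}\exp(st^Tx)$ with $s=2h/w$. This function is convex, $\nabla\Phi\in\conv(\cT)$, and $\tr\nabla^2\Phi\le16sr^2\le Kw$. Gaussian integration by parts and convexity give
\[
E\tr\nabla^2\Phi(\overline G)=E\overline G^T\nabla\Phi(\overline G)\ge E\Phi(\overline G)-\Phi(0)\ge w-h/s=w/2.
\]
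By (F5), the symmetric part of $\overline\Gamma$ is at least $c_0I/2$ outside an event of probability at most $\delta=p\exp(-ck)$. Applying \eqref{eq:ibp} to each copy, we obtain
\begin{align}
E\max_{t\in\cT}t^TS&\ge ES^T\nabla\Phi(\overline G)=\sqrt k\,E\tr\{\overline\Gamma\,\nabla^2\Phi(\overline G)\}\notag\\
&\ge\sqrt k\,(c_0w/4-K\delta w)\ge cr\sqrt{kh},\label{eq:low}
\end{align}
provided that $K_1$ is large enough in terms of $\kappa$.

For an upper bound, let $t=\beta_*-\beta\in\cT$ and $U_t=|t^TZ|I(\beta^TZ<-1)$. Then $t^TZ\le1+|\beta_*^TZ|+U_t$. With $s'=\sqrt q/(6\kappa r)$,
\[
Ee^{s'U_t}\le1+\eta^{1/2}\bigl(Ee^{2s'|t^TZ|}\bigr)^{1/2}\le1+\sqrt2\exp(-q/2+16s'^2\kappa^2r^2)\le e.
\]
The maximum over $t$ of the sums of the $k$ copies of $U_t$ therefore has expectation at most $(h+k)/s'$. Hence $E\max_tt^TS\le(1+R)k+6\kappa r(h+k)/\sqrt q$. Combine this with \eqref{eq:low}, $r\le R$, and $q\ge1$. For some $K_2\ge R$ depending only on $\kappa$, the number $z=r\sqrt{h/k}$ satisfies
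\begin{equation}\label{eq:gap}
z\le K_2+K_2z^2/(r\sqrt q).
\end{equation}

Choose the constant in the theorem so large that $\ve\sqrt q\ge32K_2^2$. Then \eqref{eq:gap} excludes $z\in[2K_2,4K_2]$. If $\mathcal S$ had more than $\exp(4K_2^2k/r^2)$ points, a subset of exactly $\lceil\exp(4K_2^2k/r^2)\rceil$ points would have $z$ in this interval. Thus $|\mathcal S|\le\exp(4K_2^2k/r^2)$.

By taking a maximal packing, the part of $\cB_\eta$ in any ball of radius $2r$ can be covered by $\exp(4K_2^2k/r^2)$ balls of radius $r$. Start from the ball of radius $R$, and apply this bound at the radii $r=2^j\ve<R$, $j\ge0$, in decreasing order. The final number of balls is at most $\exp(4K_2^2k\ve^{-2}\sum_{j\ge0}4^{-j})\le p^{K/\ve^2}$. \qed

\subsection{Two Sampling Lemmas}\label{sec:pf_aux}

\begin{lem}[Oracle inequality]\label{lem:oracle}
Assume Conditions \ref{con:z} and \ref{con:t}. Let $\cC$ be a nonrandom compact set that contains a point $\beta_*$ with $\|\beta_*-\beta_0\|\le\ve$, where $\ve>0$. Suppose that
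\[
\cT=\Bigl\{\frac{\beta-\beta_0}{\|\beta-\beta_0\|\vee\ve}\colon\beta\in\cC\Bigr\}
\]
lies in the convex hull of $J$ vectors of norm at most $\rho$, where $\rho\ge1$. Then a minimizer $\widehat\beta$ of $L$ over $\cC$ has $\Risk(\widehat\beta)\le K(\ve^2+\omega^2)$, where $\omega^2=\rho^2\log(2J)/n$.
\end{lem}

\begin{proof}
We may assume $n\ge2$. Let $W_1,\dots,W_{n'}$ be i.i.d., with $n'\ge n/3$ and $Ee^{u^TW_1}\le e^{\kappa^2\|u\|^2}$ for all $u$. Symmetrization and contraction (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12), followed by (F1), give
\begin{equation}\label{eq:emp}
E\sup_{t\in\cT}\Bigl|\frac1{n'}\sum_i|t^TW_i|-E|t^TW_1|\Bigr|^2\le16E\sup_{t\in\cT}\Bigl|\frac1{n'}\sum_i\xi_it^TW_i\Bigr|^2\le K\omega^2,
\end{equation}
where the $\xi_i$ are independent fair signs.

\emph{Curvature.} Let $n'=\lfloor n/2\rfloor$ and $W_i=Y_{2i-1}(1)Y_{2i}(1)(Z_{2i-1}-Z_{2i})$. These vectors are symmetric, and $E\cosh(u^TW_1)\le E\cosh\{u^T(Z_1-Z_2)\}\le e^{\kappa^2\|u\|^2}$. Keeping in $V$ only the pairs that remain at risk at time $1$, we have
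\[
t^TVt\ge\frac1{2n}\sum_i(t^TW_i)^2\ge\frac16\Bigl(\frac1{n'}\sum_i|t^TW_i|\Bigr)^2.
\]
Write $\Lambda_i=\int_0^1\lambda(s\mid Z_i)\,ds$ and $x=16H/a^2$. For unit $t$, Jensen's inequality gives $E|t^T(Z_1-Z_2)|\ge a$. By the Cauchy--Schwarz and Markov inequalities,
\[
E|t^TW_1|\ge\pi_0^2e^{-x}\bigl\{a-\sqrt2P(\Lambda_1+\Lambda_2>x)^{1/2}\bigr\}\ge\pi_0^2e^{-x}a/2.
\]
It follows from \eqref{eq:emp} that, outside an event of probability $K\omega^2$, $t^TVt\ge c$ for all unit vectors $t\in\cT$.

\emph{Score.} Let $M_i(s)=N_i(s)-\int_0^sY_i(u)\lambda(u\mid Z_i)\,du$, and use a dot for summation over subjects. Then
\[
U:=b-V\beta_0=\frac1n\sum_iZ_iM_i(1)-\frac1n\sum_iZ_i\,\zeta(X_i)=:U_1-U_2,\qquad\zeta(s)=\int_0^s\frac{dM_\cdot}{Y_\cdot}.
\]
The terms of $U_1$ are centered. Generate the failure times by inverting their cumulative hazards at standard exponential variables $E_i$, independent of the covariates. Then $|M_i(1)|\le1+E_i$. Symmetrization, contraction, and (F1) applied conditionally on the $\xi_i$ and $E_i$ give
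\[
E\sup_{t\in\cT}|t^TU_1|^2\le4E\sup_{t\in\cT}\Bigl|\frac1n\sum_i\xi_i(1+E_i)t^TZ_i\Bigr|^2\le K\omega^2.
\]
Next, $EY_i(1)\ge\pi_0e^{-H}=:2c_2$, so $P\{Y_\cdot(1)<c_2n\}\le K/n$. On the complementary event, $\zeta$ coincides with the martingale $\tilde\zeta(s)=\int_0^sI(Y_\cdot\ge c_2n)\,dM_\cdot/Y_\cdot$. The quadratic variation of $\tilde\zeta$ is at most $n/(c_2n)^2$, so $E\sup_s\tilde\zeta(s)^2\le K/n$ by Doob's inequality. Also, by \eqref{eq:emp}, $\sup_{t\in\cT}n^{-1}\sum_i|t^TZ_i|\le2$ outside an event of probability $K\omega^2$.

Let $\Omega$ be the intersection of the three good events, and $\Xi=\sup_{t\in\cT}|t^TU|$. We have shown that $P(\Omega^c)\le K\omega^2$ and $E(\Xi^2I_\Omega)\le K\omega^2$.

\emph{Conclusion.} Put $\delta=\widehat\beta-\beta_0$ and $\delta_*=\beta_*-\beta_0$. On $\Omega$, if $\|\delta\|>\ve$, the inequality $L(\widehat\beta)\le L(\beta_*)$ implies
\[
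c\|\delta\|^2\le\delta^TV\delta\le\delta_*^TV\delta_*+4\Xi\|\delta\|.
\]
Thus $\|\delta\|^2\le\ve^2+K(\delta_*^TV\delta_*+\Xi^2)$ on $\Omega$. Finally, $V\preceq n^{-1}\sum_iZ_iZ_i^T$ gives $E\delta_*^TV\delta_*\le\ve^2$.
\end{proof}

\begin{lem}[Empirical polytope]\label{lem:poly}
Assume Conditions \ref{con:z} and \ref{con:t}. There is $\ve_0>0$, depending only on $\kappa$, such that if $\ve\le\ve_0$ and $\log(e+m/p)\ge\ve^{-2}$, the following hold with probability at least $1-K\ve^2$: $\|\widehat\Sigma-I\|\le1/2$, $\beta_0\in\cP$, and $\cP$ is covered by at most $p^{1/\ve^2}$ balls of radius $K\ve$.
\end{lem}

\begin{proof}
Let $\eta=(p/m)^{1/4}$. For small $\ve_0$ we have $\eta\le\exp\{-1/(8\ve^2)\}<R^{-2}$. Consider $\|\widehat\mu\|$, $\|\widehat\Sigma-I\|$, and the largest difference between the empirical and true probabilities of an open half-space. Each has expectation at most $K\sqrt{p/m}$. This follows from $E\|\widehat\mu\|^2=p/m$, the sub-Gaussian covariance bound, and the uniform law for a class of VC dimension $p+1$, respectively (Vershynin 2018, Theorems 4.7.1 and 8.3.23). Hence all three are at most $\eta$, except with probability $K\eta\le K\ve^2$.

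On this event, $\beta_0^T(Z_i'-\widehat\mu)\ge-H-HR\eta\ge-2H$, so $\beta_0\in\cP$. For any $\beta\in\cP$, the half-space $\{z\colon\beta^Tz<-2H-\eta\|\beta\|\}$ contains no reference vector. Therefore $\beta\in(2H+\eta\|\beta\|)\cB_\eta$. Lemma \ref{lem:rad} and $R\eta\le1/2$ give $\|\beta\|\le4RH$, and hence $\cP\subset4H\cB_\eta$. Apply Theorem \ref{thm:sparse}(b) with radius $\sqrt{8K}\,\ve$, where $K$ is the constant of that theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}

\emph{Upper bounds.} If $\ve>\ve_0$, there is nothing to prove, since the risk is at most $1$. Otherwise, condition on a reference sample for which the conclusions of Lemma \ref{lem:poly} hold. If a compact set is covered by $J$ balls of radius $r$, two of its first $J+1$ greedy points lie in the same ball. The greedy distances are nonincreasing, so the first $J$ points cover the set with radius $2r$. As $\|\cdot\|_{\widehat\Sigma}$ and $\|\cdot\|$ are equivalent, the sieve contains a point within $K\ve$ of $\beta_0$. Lemma \ref{lem:oracle}, with $\rho=1$ and $J=\lceil p^{1/\ve^2}\rceil$, gives
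\[
\Risk(\widehat\beta)\le K\Bigl(\ve^2+\frac{\log p}{n\ve^2}\Bigr)\le K\ve^2.
\]
When the law of $Z$ is known, use Theorem \ref{thm:sparse}(b) with $\eta=0$ in place of Lemma \ref{lem:poly}.

\emph{Lower bounds.} In each construction, $Z$ is centered, $C=1$, $\lambda_0=H$, and $|\beta^TZ|\le H$, so Condition \ref{con:t} holds. Given $Z$, the Kullback--Leibler divergence of the outcome with constant hazard $\lambda=H+\beta^TZ$ from the outcome with hazard $H$ is
\begin{equation}\label{eq:kl}
E(X\mid Z)\{\lambda\log(\lambda/H)-\lambda+H\}\le(\beta^TZ)^2/H.
\end{equation}

First let $Z$ consist of independent fair signs, for which Condition \ref{con:z} holds with constant $1$. Put $s=\lceil\sqrt{n/\log p}\,\rceil$ and $d=c_3\min\{1,\sqrt{(\log p)/n}\}$. For $p\ge n\vee p_0$ we have $s\le\sqrt p$. Form $s$ disjoint blocks of $l=\lfloor p/s\rfloor$ coordinates, and consider the vectors with one entry $d$ in each block and zeros elsewhere. At most $2^sl^{s/2}$ of them differ from a given one in fewer than $s/2$ blocks. There is thus a family of size $J\ge(l/4)^{s/2}\ge p^{s/5}$ with squared distances at least
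\[
sd^2\ge c_3^2\min\{1,\sqrt{(\log p)/n}\}.
\]
Here $|\beta^TZ|\le sd\le2c_3$. By \eqref{eq:kl}, the divergence of the data from those under $\beta=0$ is at most $nsd^2/H\le c_3^2s(\log p)/H$. For small $c_3$, (F6) gives the first term of the rate. The covariate law is fixed, so this also proves the lower bound in (c).

Next choose unit vectors $u_1,\dots,u_J$ at distances at least $1$, with $\log J\ge cp$. Let $x=K_3\sqrt{\log(e+m/p)}$. Under the $j$th distribution, $\beta=Hu_j/x$, and $Z$ is standard normal conditioned on $|u_j^TZ|\le x$. Symmetric truncation decreases $E\cosh(sg)$ for every $s$, so $Ee^{u^TZ}\le e^{\|u\|^2/2}$. For large $K_3$ we have $\Sigma\succeq\kappa^{-2}I$, because $\kappa>1$. Hence Condition \ref{con:z} holds. The divergence of all the data from the law with untruncated normal covariates and hazard $H$ is at most
\[
-(n+m)\log P(|g|\le x)+nH/x^2\le4(p+m)e^{-x^2/2}+pH/x^2.
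\]
This is at most $(\log J)/4$ when $K_3$ is large. By (F6), the maximal risk is at least $c/\log(e+m/p)$. Together with the first construction, this proves (b).

For (d), let $s=\lceil n^{1/3}\rceil\vee s_0$, with $s_0$ a large numerical constant; then $s\le k$ for large $p_0$. By Hoeffding's inequality, a fraction at least $1-4^se^{-2s}\ge1/2$ of the $s\times s$ sign matrices $S$ satisfy $|x^TSy|\le2s^{3/2}$ for all sign vectors $x,y$. A Hamming ball of radius $s^2/4$ contains a fraction at most $e^{-s^2/8}$ of all sign matrices. We can therefore select $J\ge e^{s^2/8}/2$ such matrices that differ pairwise in at least $s^2/4$ entries. Take $\beta=c_4s^{-3/2}S$, padded with zeros. Then $|\beta^TZ|\le2c_4$, the squared distances are at least $c_4^2/s$, and the divergences from $\beta=0$ are at most $nc_4^2/(sH)\le c_4^2s^2/H$. For small $c_4$, (F6) gives a risk of at least $c/s\ge cn^{-1/3}$. \qed

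\subsection{Proof of Theorem \ref{thm:alg}}

Here a polynomial bound means a power of $p$ with exponent depending only on $(\ve,\kappa,H,\pi_0)$. Since $p\ge2$, constants can be absorbed into such powers.

\emph{Standardization.} Use the bounds on the sample mean and covariance from the proof of Lemma \ref{lem:poly}. For large $K_\ve$, outside an event of probability $\ve^2/4$, we can write $z_i=z_i^0+\nu$ with $\|\nu\|_1\le1/8$. Given the first half of the sample, the $z_i^0$ are i.i.d., centered, satisfy Condition \ref{con:z}, and have covariance matrix between $I/2$ and $2I$. We work in these coordinates until part (a) is proved. Every $\beta\in\cB_0$ has $\|\beta\|\le2R$. Almost surely the $z_i^0$ lie in the support of their law, so $\beta^Tz_i\ge-1-R/4\ge-R$ for all $i$ and all $\beta\in\cB_0$.

\emph{Feasibility.} Couple each $z_i^0$ with $(G_i,\Gamma_i)$ by Lemma \ref{lem:couple}, independently over $i$. These variables serve only to exhibit a solution. Expand $h'=\sum_{j=0}^{2\ell-1}b_j\varphi_j$. For unit $x$ and $j\ge1$, we have $\varphi_j(x^TG)=\sum_{|\alpha|=j}x^\alpha\Phi_\alpha(G)$, where the $\Phi_\alpha$ are the entries of the normalized Hermite tensors. They satisfy $E\{\sum_\alpha s_\alpha\Phi_\alpha(G)\}^2\le\sum_\alpha s_\alpha^2$ for all arrays $(s_\alpha)$. Set
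\[
w_i(x)=h(x^TG_i),\qquad A_\alpha=b_{|\alpha|}E\{\Gamma\Phi_\alpha(G)\}.
\]
Each $w_i$ is a square. For unit $v$, Bessel's inequality gives $\sum_\alpha\|A_\alpha v\|^2\le\max_jb_j^2\,E\|\Gamma v\|^2\le\sigma^2/4$, and the same holds for the transposes. Moreover, \eqref{eq:ibp} shows that on the unit sphere
\[
Ew_i(x)=1,\qquad E\{w_i(x)z_i^0\}=-\tau x+A(x)x.
\]
The polynomials $w_i$ and $w_iz_i^0$ have at most $(p+1)^{2\ell+1}$ coefficients in total, each with variance bounded in terms of $\ell$ and $\kappa$. For large $K_\ve$, Markov's inequality shows that the absolute deviations of their sample averages sum to at most $1/8$, except with probability $\ve^2/4$. The shift $\nu$ contributes at most $9/64$ to the second expression in \eqref{eq:sdp1}. Thus both constraints in \eqref{eq:sdp1} hold with $1/2$ in place of $1$.

Represent each $w_i$ by a positive semidefinite Gram matrix in the monomials of degree at most $\ell$. By Markov's inequality, our solution has polynomially bounded norm, except with probability $\ve^2/4$. After adding a small multiple of the identity to each Gram matrix, the slack just established gives a feasible ball of inverse polynomial radius. The ellipsoid method (Gr\"otschel, Lov\'asz, and Schrijver 1988) therefore finds a feasible point in polynomial time.

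\emph{Properties of any feasible point.} Let $\beta\in\cB_0$ and $\|x\|=1$. Since $w_i(x)\ge0$, \eqref{eq:sdp1} implies
\[
-2R\le\frac1{m_1}\sum_iw_i(x)\beta^Tz_i\le-\tau\beta^Tx+2R\|A(x)\|+2R.
\]
As $\tau\ge6R/\ve$, we conclude that
\begin{equation}\label{eq:sound}
\beta^Tx\le\ve\qquad\text{unless}\qquad x\in\mathcal I:=\{x\colon\|x\|=1,\ \|A(x)\|\ge1\}.
\end{equation}

\emph{Rounding.} Write $A[y]=\sum_\alpha y_\alpha A_\alpha$. Fix $x\in\mathcal I$, and let $\gamma=(2\ell-1)^{-1/2}$ and $y=\gamma(x^\alpha)_\alpha$. Then $\|y\|=1$ and $\|A[y]\|\ge\gamma$. Decompose the Gaussian array of Step 3 as $\zeta y+g^\perp$, with $\zeta\sim N(0,1)$ independent of $g^\perp$. By \eqref{eq:sdp2} and (F5), $\|A[g^\perp]\|\le s_p:=\sigma\sqrt{2\log(4p)}$ with probability at least $1/2$. Independently, $\zeta\ge4s_p/\gamma$ with at least inverse polynomial probability. When both events occur,
\[
\zeta u^TA[y]v\ge\zeta\gamma-2s_p\ge\zeta\gamma/2.
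\]
Since $u^TA[y]v\le\gamma\sum_j\|S_j^Tx\|$, the Cauchy--Schwarz inequality gives $\sum_j\|S_j^Tx\|^2\ge\gamma^2/4$. On the other hand, $\sum_j\|S_j\|_F^2\le\sigma^2$ by \eqref{eq:sdp2}. Hence some eigenvector $d$ added in this step has $|d^Tx|\ge\vartheta:=\gamma/(2\sigma)$.

The set $\mathcal I$ contains a $(\vartheta/2)$-net of size at most $(5/\vartheta)^p$. For large $K_\ve$, a union bound shows that the repetitions succeed at every point of this net, except with probability $\ve^2/4$. Then $\max_{d\in\widehat\cD}|d^Tx|\ge\vartheta/2$ throughout $\mathcal I$. By \eqref{eq:sound}, implication \eqref{eq:sep} applies with $A=R_\ve:=4R/\vartheta$. The Euclidean norm in the present coordinates and the $\Sigma$-norm differ by a factor of at most $\sqrt2$. This proves (a).

\emph{Part (b).} Condition on the event in (a), which is independent of the cohort. The constraint set contains a point within $2H\ve$ of $\beta_0$. Apply Lemma \ref{lem:oracle} at accuracy $2H\ve$, with the convex hull of zero and the vectors $(\pm HR_\ve d-\beta_0)/(2H\ve)$, $d\in\widehat\cD$. There are polynomially many of these vectors, and their norms are at most $(R_\ve+R)/\ve$. The stated bound follows.

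\emph{Part (c).} We may assume $\ve\le\ve_0$. Form $\cP$ and $\widehat\Sigma$ from the reference vectors used by the algorithm. For large $K_\ve$, the conclusions of (a) and Lemma \ref{lem:poly} hold together with probability at least $1-K\ve^2$. List all averages of $\lceil4R_\ve^2/\ve^2\rceil$ elements of $\pm HR_\ve\widehat\cD$. The list has polynomial size and, by (F3), contains a point within $3H\ve$ of $\beta_0$.

Project each point of the list onto $\cP$ in the norm $\|\cdot\|_{\widehat\Sigma}$, which is a convex quadratic program. Since $\beta_0\in\cP$, the projected list still contains a point within $K\ve$ of $\beta_0$. Select $\lceil p^{1/\ve^2}\rceil$ points greedily from this finite list, or all of them if there are fewer. As the list lies in $\cP$, Lemma \ref{lem:poly} shows that the selected points cover it with radius $K\ve$. Finally, minimize $L$ over the selected points by enumeration. All steps take polynomial time, and Lemma \ref{lem:oracle} bounds the risk by $K\{\ve^2+(\log p)/(n\ve^2)\}\le K\ve^2$. \qed

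\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Balcan, M.-F. and Blum, A. (2010), ``A Discriminative Model for Semi-Supervised Learning,'' \textit{Journal of the ACM}, 57, Article 19.
\item Bizeul, P. and Klartag, B. (2025), ``Distances Between Non-Symmetric Convex Bodies: Optimal Bounds up to Polylog,'' arXiv:2510.20511.
\item Brazitikos, S. (2026), ``A Quantitative Reverse Harg\'e Inequality and Applications in Convex Geometry,'' arXiv:2612.43060.
\item Diakonikolas, I., Hopkins, S.~B., Pensia, A., and Tiegel, S. (2024), ``SoS Certifiability of Subgaussian Distributions and Its Algorithmic Applications,'' arXiv:2410.21194.
\item Ga\"iffas, S. and Guilloux, A. (2012), ``High-Dimensional Additive Hazards Models and the Lasso,'' \textit{Electronic Journal of Statistics}, 6, 522--546.
\item Gr\"otschel, M., Lov\'asz, L., and Schrijver, A. (1988), \textit{Geometric Algorithms and Combinatorial Optimization}, Berlin: Springer.
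\item Hausladen, P. and Wootters, W.~K. (1994), ``A `Pretty Good' Measurement for Distinguishing Quantum States,'' \textit{Journal of Modern Optics}, 41, 2385--2390.
\item Hou, J., Bradic, J., and Xu, R. (2019), ``Estimating Treatment Effect Under Additive Hazards Models With High-Dimensional Covariates,'' arXiv:1907.00287.
\item Ledoux, M., Nourdin, I., and Peccati, G. (2015), ``Stein's Method, Logarithmic Sobolev and Transport Inequalities,'' \textit{Geometric and Functional Analysis}, 25, 256--306.
\item Ledoux, M. and Talagrand, M. (1991), \textit{Probability in Banach Spaces}, Berlin: Springer.
\item Leng, C. and Ma, S. (2007), ``Path Consistent Model Selection in Additive Risk Model via Lasso,'' \textit{Statistics in Medicine}, 26, 3753--3770.
\item Lin, D.~Y. and Ying, Z. (1994), ``Semiparametric Analysis of the Additive Risk Model,'' \textit{Biometrika}, 81, 61--71.
\item Lin, W. and Lv, J. (2013), ``High-Dimensional Sparse Additive Hazards Regression,'' \textit{Journal of the American Statistical Association}, 108, 247--264.
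\item Lu, C., Goeman, J., and Putter, H. (2020), ``Maximum Likelihood Estimation in the Additive Hazards Model,'' arXiv:2004.06156.
\item Ma, T., Shi, J., and Steurer, D. (2016), ``Polynomial-Time Tensor Decompositions With Sum-of-Squares,'' in \textit{57th IEEE Symposium on Foundations of Computer Science}, 438--446.
\item Martinussen, T. and Scheike, T.~H. (2009), ``Covariate Selection for the Semiparametric Additive Risk Model,'' \textit{Scandinavian Journal of Statistics}, 36, 602--619.
\item Raskutti, G., Wainwright, M.~J., and Yu, B. (2011), ``Minimax Rates of Estimation for High-Dimensional Linear Regression Over $\ell_q$-Balls,'' \textit{IEEE Transactions on Information Theory}, 57, 6976--6994.
\item Slawski, M. and Hein, M. (2013), ``Non-Negative Least Squares for High-Dimensional Linear Models: Consistency and Sparse Recovery Without Regularization,'' \textit{Electronic Journal of Statistics}, 7, 3004--3056.
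\item Tropp, J.~A. (2012), ``User-Friendly Tail Bounds for Sums of Random Matrices,'' \textit{Foundations of Computational Mathematics}, 12, 389--434.
\item Tsybakov, A.~B. (2009), \textit{Introduction to Nonparametric Estimation}, New York: Springer.
\item van Handel, R. (2025), ``On the Subgaussian Comparison Theorem,'' arXiv:2512.18588.
\item Vershynin, R. (2018), \textit{High-Dimensional Probability}, Cambridge: Cambridge Univ.\ Press.
\end{list}

\end{document}
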